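# CLOSING THE RIP GAP AT HIGH UNDERSAMPLING WITH A FIXED-PARAMETER DECODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify the conditions that bound the asymmetric restricted isometry (ARIP) constants of an $n\times N$ matrix at finitely many support sizes proportional to the sparsity $k$. If such a condition excludes two explicit families of examples, then for large $k$ every $k$-sparse signal can be recovered in time $2^{O(k)}nN$. Otherwise, after an arbitrarily small relaxation, either recovery is impossible, or a decoder that sees the matrix only through matrix-vector products of fixed relative accuracy needs $(N/k)^{\Omega(k)}$ of them. For Gaussian matrices with $k\to\infty$ and $k/N\to0$, the threshold for satisfying some condition of the first kind is $n\sim2e\,k\log(N/k)$. This is the asymptote of the Donoho–Tanner strong threshold. Our decoder is exponential in $k$. We do not claim to close the gap for $\ell^1$-minimization itself, or at a fixed undersampling ratio.

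## 1. INTRODUCTION

Guarantees in compressed sensing (CS) that rest on the *Restricted Isometry Property* (RIP) [11] cover a much smaller range of Gaussian matrices than the polytope analysis of Donoho and Tanner [13]. Blanchard and Thompson [7] set out to close this gap. They narrowed it by treating the upper and lower constants separately and by combining several large support sizes.

Their approach leaves two questions. What is the most that can be deduced from the ARIP constants when any combination of support sizes is allowed? Is it enough to reach the Donoho–Tanner threshold? We answer these questions at high undersampling, for decoders that may spend a factor $2^{O(k)}$ but cannot afford to search the $\binom Nk$ supports.

### 1.1 The CS Problem and ARIP Conditions

Let $\chi^N(k)$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. We wish to recover $x\in\chi^N(k)$ from $y=Ax$, where $A$ is $n\times N$ with columns $a_j$. We write $\|\cdot\|$ for the Euclidean norm, $v_S$ for $v$ with its entries outside $S$ set to zero, $1_S$ for the indicator of $S$, and $\mathbf 1$ for the all-ones vector.

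**Definition 1.1** (ARIP [6]). *For $s>0$, the constants $L(s)$ and $U(s)$ of $A$ are the least nonnegative numbers with*
$$(1-L(s))\|v\|^2\le\|Av\|^2\le(1+U(s))\|v\|^2\quad\text{for all }v\in\chi^N(\lceil s\rceil).$$
*The symmetric constant is $R(s)=\max\{L(s),U(s)\}$.*

**Definition 1.2** (ARIP Condition). *An ARIP condition $\mathcal C$ is a finite list of triples $(t_i,\ell_i,u_i)$ with $t_i>0$ and $0\le\ell_i\le1\le u_i\le\infty$, in which some $u_i$ is finite. The matrix $A$ satisfies $\mathcal C$ at sparsity $k$ if*
$$1-L(t_ik)\ge\ell_i\quad\text{and}\quad1+U(t_ik)\le u_i\quad\text{for all }i.$$
*For $\xi>0$, the relaxation $\mathcal C_\xi$ consists of the triples $(t_i,(\ell_i-\xi)_+,u_i+\xi)$.*

A decoder is *fixed-parameter* if its running time is a function of $k$ times a polynomial in $n$ and $N$. We count operations in exact real arithmetic. To obtain unconditional lower bounds, we also use the following model, an analogue of statistical queries [15].

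**Definition 1.3** (Inexact Products). *A decoder uses $\varepsilon$-accurate products if its only access to $A$ is to submit vectors $v$ or $w$ and receive vectors $[Av]$ or $[A^*w]$ with*
$$\|[Av]-Av\|\le\varepsilon\|v\|,\qquad\|[A^*w]-A^*w\|\le\varepsilon\|w\|.$$
*Its guarantee must hold for all such answers.*

### 1.2 An Overview of Earlier Conditions

Building on the shifting inequality of Cai, Wang and Xu [9], Blanchard and Thompson [7] showed that $\ell^1$-minimization recovers every $x\in\chi^N(k)$ if
$$L(2k)+\tfrac14\big(L(6k)+U(6k)\big)<1.\tag{1}$$
An inequality such as (1) describes a union of ARIP conditions.

For one symmetric constant, the sharp condition for $\ell^1$-minimization is known. Cai and Zhang [10] proved that it is
$$R(tk)<\sqrt{1-1/t}\qquad(t\ge4/3).\tag{2}$$
The extremal example at $t=2$ is due to Davies and Gribonval [12]. For $t<4/3$ the bound is $t/(4-t)$ [10, 22].

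The dependence of polynomial-time sparse least squares on a single restricted condition number is studied in [1, 19]. Branching greedy decoders with sufficient RIP conditions appear in [17]. We know of no earlier sharp criterion for arbitrary lists of upper and lower bounds.

### 1.3 The Phase Transition at High Undersampling

Put $\delta=n/N$ and $\rho=k/n$. As $\delta\to0$, a guarantee for Gaussian matrices takes the form $n\ge\gamma k\log(N/k)$, which corresponds to the curve $\rho\sim1/(\gamma\log(1/\delta))$. Bah and Tanner [2] obtained $\gamma=37$ for $\ell^1$-minimization and $\gamma=96$ for iterative hard thresholding from ARIP bounds. Rescaling $A$ in (2) and optimizing numerically over $t$ gives $\gamma\approx9.8$. The polytope analysis gives $\gamma=2e\approx5.44$ [13].

In Sec. 2 we define two explicit obstructions and prove that, for large $k$, every unobstructed ARIP condition permits recovery in time $2^{O(k)}nN$. In Sec. 3 we prove the converse in the model of Def. 1.3, up to an arbitrarily small relaxation. For decoders that read $A$ exactly, we give a reduction from a problem that is conjectured to be hard. In Sec. 4 we show that the Gaussian threshold of the unobstructed conditions, as $k\to\infty$ and $k/N\to0$, is exactly $\gamma=2e$.

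## 2. SUFFICIENT ARIP CONDITIONS FOR FIXED-PARAMETER DECODING

For $t,b>0$, $g\ge0$ and $0\le p\le\min\{1,t\}$, let $X(p)\le0$ be the smaller root of
$$X^2-(gt-bp)X-bg\,p(t-p)=0.\tag{3}$$
Set
$$\lambda(t;b,g)=b+\min_pX(p).$$
This function is continuous, and it is homogeneous of degree one in $(b,g)$.

**Definition 2.1** (Obstructions). *An ARIP condition $\mathcal C$ admits a collision if, for some $b>0$,*
$$\ell_i\le b(1-t_i/2)_+\quad\text{and}\quad b\le u_i\quad\text{for all }i.\tag{4}$$
*It admits a hidden simplex if, for some $b>0$ and $g\ge0$,*
$$\ell_i\le\lambda(t_i;b,g)\quad\text{and}\quad b+gt_i\le u_i\quad\text{for all }i.\tag{5}$$
*It is unobstructed if it admits neither.*

The matrices behind these names are constructed in Sec. 3. However many support sizes occur in $\mathcal C$, the test involves only two real parameters.

**Theorem 2.2.** *Let $\mathcal C$ be unobstructed. There are constants $C,k_0,\varepsilon_0>0$, depending only on $\mathcal C$, and a deterministic decoder with the following properties. Let $k\ge k_0$ and $N\ge2k$, let $A$ satisfy $\mathcal C$ at sparsity $k$, and let $x\in\chi^N(k)$.*

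*(i) Given $A$, $k$ and $y=Ax$, the decoder returns $x$ in at most $C^knN$ operations.*

*(ii) Given $k$, $y=Ax+\omega$, an integer $m\ge1$, and $\varepsilon$-accurate products with $\varepsilon\le\varepsilon_0$, it uses at most $N+mC^k$ products and returns $\hat x$ with*
$$\|x-\hat x\|\le C\big(2^{-m}\|x\|+\varepsilon\|x\|+\|\omega\|\big).$$

The proof uses four lemmas. In all of them $\mathcal C$ is unobstructed, $A$ satisfies $\mathcal C$ at a sufficiently large sparsity $k$, and $N\ge2k$. Constants depend only on $\mathcal C$ unless stated otherwise. We put $b_j=\|a_j\|^2$ and $u_*=\min_iu_i$. Note that $\ell_i\le b_j\le u_i$ for all $i$ and $j$.

**Lemma 2.3.** *There are constants $u_0,\ell_0>0$ such that*
$$\|Av\|^2\le u_0(1+\|v\|_0/k)\|v\|^2\quad\text{for all }v,\tag{6}$$
*and $\|Av\|^2\ge\ell_0\|v\|^2$ for all $v\in\chi^N(2k)$.*

*Proof.* Choose $i$ with $u_i<\infty$ and split $v$ into at most $1+\|v\|_0/(t_ik)$ pieces with disjoint supports of size at most $\lceil t_ik\rceil$. The triangle and Cauchy–Schwarz inequalities give (6).

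Since (4) fails for $b=u_*$, some $i$ has $\ell_i>u_*(1-t_i/2)_+$. If $t_i\ge2$, take $\ell_0=\ell_i$. Otherwise let $s=\lceil t_ik\rceil$, and let $S$ be a uniformly random $s$-subset of a $2k$-set containing $\operatorname{supp}v$. With $q=(s-1)/(2k-1)$,
$$\ell_i\|v\|^2\le\frac{2k}{s}\,\mathbb E\|Av_S\|^2=q\|Av\|^2+(1-q)\sum_jb_jv_j^2.$$
The second claim follows because $b_j\le u_*$ and $q\to t_i/2$. $\square$

An *$\eta$-partition* is a partition of the column indices into classes $B$, within each of which the numbers $b_j$ differ by at most $\eta$. The next lemma is the main step. It says that a vector of small Euclidean norm cannot imitate a sparse unit vector unless it uses more $\ell^1$ mass in some class. Its proof uses Maurey's random sparsification, which was applied to restricted eigenvalues in [18, 20] and is related to the polytope lemma of [10].

**Lemma 2.4.** *There is a constant $\eta\in(0,1)$ with the following property. If $k\ge1/\eta$, then for no $\eta$-partition do there exist a unit vector $x\in\chi^N(k)$ and a vector $z$ with*
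$$\|z_B\|_1\le\|x_B\|_1\ \text{ for all classes }B,\qquad\|z\|\le\eta,\qquad\|A(x-z)\|\le\eta.\tag{7}$$

*Proof.* Suppose that (7) holds along a sequence of examples with $\eta\to0$ and $k\to\infty$. Let $T=\operatorname{supp}x$. By (6), setting $z_T=0$ changes $Az$ by at most $\sqrt{2u_0}\,\eta$. We may therefore assume that $z_T=0$ and $\|A(x-z)\|\to0$. Pass to a subsequence along which
$$\sum_jb_jx_j^2\to b,\qquad\|Ax\|^2\to g.$$
Some $\ell_i$ is positive, since there is no collision, so $b>0$. We show that $(b,g)$ satisfies (5), which is a contradiction. Fix a triple $(t,\ell,u)$ of $\mathcal C$. If $u=\infty$, the statements involving $u$ below are omitted.

*Step 1: sampling.* Fix $t'<t$. Given a vector $v$, choose probabilities $\pi_j\in(0,1]$ on its support with $\sum_j\pi_j\le t'k$. Put each $j$ into a random set $S$ independently with probability $\pi_j$. Let $\tilde v_j=v_j/\pi_j$ on $S$, and $\tilde v_j=0$ elsewhere. Then
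$$V:=\mathbb E\|\tilde v\|^2=\sum_j\frac{v_j^2}{\pi_j},\qquad\mathbb E\|A\tilde v\|^2=\|Av\|^2+\sum_jb_jv_j^2\Big(\frac1{\pi_j}-1\Big).$$

Conditionally on $j\in S$, the size $|S|$ has mean at most $t'k+1$ and variance at most $t'k$. By the Chebyshev and Cauchy–Schwarz inequalities,
$$\mathbb E\big[(1+|S|/k)\,1_{\{|S|>tk\}}\ \big|\ j\in S\big]=o(1)$$
uniformly in $j$. By (6), the event $|S|>tk$ therefore contributes $o(V)$ to both expectations. Outside this event the bounds of $\mathcal C$ apply to $\tilde v$. Hence
$$(\ell-o(1))V\le\|Av\|^2+\sum_jb_jv_j^2\Big(\frac1{\pi_j}-1\Big)\le(u+o(1))V.\tag{8}$$

*Step 2: probabilities for $z$.* Fix $\tau>0$. For $j\in B\cap\operatorname{supp}z$, put
$$\pi_j=\min\Big\{1,\ \tau\,|T\cap B|\,\frac{|z_j|}{\|z_B\|_1}\Big\}.$$
These numbers are positive by (7), and their sum is at most $\tau k$. Since $\|z_B\|_1^2\le\|x_B\|_1^2\le|T\cap B|\,\|x_B\|^2$,
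$$\sum_{j\in B\cap\operatorname{supp}z}\frac{z_j^2}{\pi_j}\le\|z_B\|^2+\frac{\|x_B\|^2}{\tau}.$$
The weights $b_j-\ell$ and $u-b_j$ are nonnegative and bounded, and they vary by at most $\eta$ within a class. Summing over the classes gives
$$\sum_j(b_j-\ell)\frac{z_j^2}{\pi_j}\le\frac{b-\ell}{\tau}+o(1),\qquad\sum_j(u-b_j)\frac{z_j^2}{\pi_j}\le\frac{u-b}{\tau}+o(1).\tag{9}$$
In both applications of (8) below, $V$ stays bounded.

*Step 3: the upper bound.* Take $v=z$ and $\tau<t$. We have $\|Az\|^2\to g$ and $\|z\|\to0$, so (8) and (9) give $g\le(u-b)/\tau$. Letting $\tau\uparrow t$ yields $b+gt\le u$.

*Step 4: the lower bound.* Let $0<p<\min\{1,t\}$ and $0<\tau<t-p$. For real $\alpha,\beta$ take $v=p\alpha x+\tau\beta z$, with $\pi_j=p$ on $T$. In the limit, (8) and (9) give
$$g(p\alpha+\tau\beta)^2-b(p\alpha)^2\ge(\ell-b)(p\alpha^2+\tau\beta^2).$$
Relative to the form $p\alpha^2+\tau\beta^2$, the form on the left has trace $g(p+\tau)-bp$ and determinant $-bgp\tau$. As $\tau\uparrow t-p$, its smaller eigenvalue tends to $X(p)$. Thus $\ell\le b+X(p)$. By continuity in $p$, we obtain $\ell\le\lambda(t;b,g)$. $\square$

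Fix $\eta$ from Lem. 2.4. For small $\varepsilon$, the $N$ products with the coordinate vectors determine each $b_j$ to within $\eta/4$. Grouping the estimates into intervals of length $\eta/2$ gives an $\eta$-partition with at most $H$ classes, where $H$ is a constant. We fix this partition.

The next lemma finds $O(k)$ indices that carry a constant fraction of the signal. The iteration is an instance of Blackwell's approachability argument [5].

**Lemma 2.5.** *There are a constant $\zeta\in(0,1)$ and a procedure that takes a vector $f$ and numbers $m_B\ge0$, uses $O(1)$ products, and returns a set $S$ with $|S|=O(k)$. If $\varepsilon\le\zeta$ and $x\in\chi^N(k)$ satisfies*
$$\|f-Ax\|\le\zeta\|x\|,\qquad\|x_B\|_1=m_B\ \text{ for all }B,$$
*then $\|x_S\|\ge\zeta\|x\|$.*

*Proof.* Let $M=\lceil\eta^{-2}\rceil$ and $w_0=0$. For $i=0,\dots,J-1$, with $J$ chosen below, do the following.

1. Compute $c_i=[A^*w_i]$. In each class, select the $Mk$ indices at which $|c_i|$ is largest, or all indices if the class is smaller.
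2. On the selected indices of each class $B$, let $d_i$ equal $\pm m_B/(Mk)$, with the signs of $c_i$. Let $d_i$ vanish elsewhere.
3. Put $w_{i+1}=w_i+f-[Ad_i]$.

Let $S$ consist of all indices ever selected, so that $|S|\le JHMk$.

For the analysis we may assume $\|x\|=1$. Suppose that $\|x_S\|<\zeta$. We have $\|d_i\|^2\le\|x\|_1^2/(Mk)\le1/M$, so (6) gives $\|Ad_i\|^2\le u_0(1+H)$. Also
$$w_{i+1}-w_i=A(x-d_i)+\omega_i,\qquad\|\omega_i\|\le2\zeta.$$
Hence $\|w_{i+1}-w_i\|\le K:=\sqrt{2u_0}+\sqrt{u_0(1+H)}+2$.

In each class, an unselected entry of $|c_i|$ is at most the mean of the selected ones. Therefore $\langle c_i,x_{S^c}\rangle\le\langle c_i,d_i\rangle$. Since $\|x_{S^c}-d_i\|\le2$, it follows that
$$\langle w_i,w_{i+1}-w_i\rangle\le\big(\|Ax_S\|+\|\omega_i\|+2\varepsilon\big)\|w_i\|\le2K\zeta\|w_i\|.$$
Using $\|w_i\|\le iK$ and summing, we obtain $\|w_J\|^2\le K^2(J+2\zeta J^2)$.

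The average $z=J^{-1}\sum_id_i$ satisfies $\|z_B\|_1\le m_B$, $\|z\|\le\eta$, and
$$\|A(x-z)\|\le\|w_J\|/J+2\zeta\le K\sqrt{1/J+2\zeta}+2\zeta.$$
Choose $J$ large and $\zeta$ small, so that the right side is at most $\eta$. This contradicts Lem. 2.4. $\square$

Because $|S|=O(k)$, we can afford to guess the signal on $S$.

**Lemma 2.6.** *For each $\theta\in(0,1)$ there is $\zeta'\in(0,\theta/2]$ such that the following holds when $\varepsilon\le\zeta'$. From $f$ and $r>0$ one can compute a list of $2^{O(k)}$ vectors with $2^{O(k)}$ products. Whenever $h\in\chi^N(k)$, $\|h\|\le r$ and $\|f-Ah\|\le\zeta'r$, the list contains a vector $v$ with*
$$\operatorname{supp}v\subset\operatorname{supp}h,\qquad\|h-v\|\le\theta r.$$
*The constants depend only on $\mathcal C$ and $\theta$.*

*Proof.* Put $\zeta'=\zeta\theta/(4+2\sqrt{2u_0})$ and $\Delta=\zeta'r/\sqrt k$. Call $v$ a *node* if $v\in\chi^N(k)\cap\Delta\mathbb Z^N$ and $\|v\|\le r$.

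We grow a tree with root $0$. At a node $v$, run Lem. 2.5 on $f-[Av]$, once for each choice of the numbers $m_B$ in $\Delta\mathbb Z\cap[0,\sqrt k\,r]$. For each resulting set $S$, make every node that agrees with $v$ outside $S$ a child of $v$.

There are at most $(1+k/\zeta')^H$ choices of $(m_B)$. For each $S$, a child is specified by an integer vector with $O(k)$ coordinates and $\ell^1$ norm at most $k/\zeta'$. So each node has $2^{O(k)}$ children. The list consists of the tree down to depth $\lceil2\zeta^{-2}\log(2/\theta)\rceil$.

Round the entries of $h$ toward zero to obtain a node $\bar h$ with $\|h-\bar h\|\le\zeta'r$. Call $v$ *correct* if $v=\bar h_I$ for some set $I$. The root is correct. If $v=\bar h_I$ and $\|\bar h-v\|\ge\theta r/2$, then
$$\|f-[Av]-A(\bar h-v)\|\le(2+\sqrt{2u_0})\zeta'r\le\zeta\|\bar h-v\|.$$
The class masses of $\bar h-v$ are among those tried. For the corresponding $S$, Lem. 2.5 shows that the correct child $v'=\bar h_{I\cup S}$ satisfies
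$$\|\bar h-v'\|^2\le(1-\zeta^2)\|\bar h-v\|^2.$$
By the choice of depth, some correct node in the list is within $\theta r/2$ of $\bar h$, and hence within $\theta r$ of $h$. $\square$

*Proof of Theorem 2.2.* Put $\nu=\|\omega\|+\varepsilon\|x\|$. For $v\in\chi^N(k)$, the measured residual $\sigma(v)=\|y-[Av]\|$ differs from $\|A(x-v)\|$ by at most $\nu+\varepsilon\|x-v\|$. By Lem. 2.3, for small $\varepsilon_0$ there is a constant $K_1\ge1$ with
$$\|x-v\|\le K_1(\sigma(v)+\nu),\qquad\sigma(v)\le K_1\|x-v\|+\nu.\tag{10}$$
Take $\theta=1/(8K_1^2)$ in Lem. 2.6, and require $\varepsilon_0\le\zeta'/2$.

The decoder stores an estimate $\hat x\in\chi^N(k)$ and its measured residual $\sigma$. It starts from $\hat x=0$ and stops if $\sigma=0$. One iteration is as follows.

1. For each $I\subset\operatorname{supp}\hat x$, apply Lem. 2.6 with $f=y-[A\hat x_I]$ and $r=2K_1\sigma$.
2. For each $v$ in the resulting list, measure the residual of $\hat x_I+v$ if this vector is $k$-sparse.
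3. Among these candidates and the stored estimate, keep one with the smallest residual.

An iteration uses $2^{O(k)}$ products and never increases $\sigma$.

Suppose that $\nu\le\zeta'\sigma$. By (10), $\|x-\hat x\|\le r$. Take $I=\operatorname{supp}\hat x\cap\operatorname{supp}x$. Then $h=x-\hat x_I$ is supported in $\operatorname{supp}x$, and
$$\|h\|\le r,\qquad\|f-Ah\|\le\nu+\varepsilon r\le\zeta'r.$$
Some candidate is therefore supported in $\operatorname{supp}x$ and lies within $\theta r$ of $x$. Its residual is at most $K_1\theta r+\nu\le\sigma/2$.

After $m$ iterations we thus have $\sigma\le\max\{2^{-m}\|y\|,\nu/\zeta'\}$. Together with (10), this proves (ii).

For (i) we have $\nu=0$. End each iteration by solving the least squares problem on $\operatorname{supp}\hat x$, which cannot increase $\sigma$. Let $x^*_1\ge x^*_2\ge\cdots$ be the magnitudes of the entries of $x$. Suppose that $\sigma\le K_1\sqrt k\,x^*_i$, as holds initially for $i=1$, and that $x_i^*>0$. After $O(\log k)$ further iterations, $\|x-\hat x\|<x_i^*$. The support of $\hat x$ then contains the positions of the $i$ largest entries of $x$, and least squares gives $\sigma\le K_1\sqrt k\,x^*_{i+1}$.

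Hence $\sigma=0$ and $\hat x=x$ after $O(k\log k)$ iterations. Each iteration costs $2^{O(k)}nN$ operations. $\square$

The constant $C$ is not explicit, because Lem. 2.4 was proved by compactness. The criterion itself is explicit, and for one symmetric constant it has a closed form.

**Corollary 2.7.** *Let $\phi=(1+\sqrt5)/2$, and write $s=\sqrt{1-1/t}$ for $t\ge1$. For $R_0\in[0,1]$, the condition $R(tk)\le R_0$ is unobstructed if and only if*
$$R_0<\begin{cases}t/(4-t),&0<t\le\phi,\\[2pt](1+s)/(3-s),&t\ge\phi.\end{cases}$$

*Proof.* Put $q=(1-R_0)/(1+R_0)$. A collision is admitted exactly when $q\le(1-t/2)_+$. By homogeneity, a hidden simplex is admitted exactly when $q\le\lambda(t;b,g)/(b+gt)$ for some $(b,g)$.

For $t\le1$, the choice $p=t$ gives $\lambda\le\min\{b,\ b+gt-bt\}$. Considering $gt\ge b$ and $gt<b$ separately shows that $\lambda/(b+gt)\le1-t/2$.

For $t\ge1$, the choice $p=1$ gives
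$$\frac{\lambda}{b+gt}\le\frac12\left(1-\sqrt{1-\frac{4bg}{(b+gt)^2}}\right)\le\frac{1-s}2.$$
If $t\ge4/3$, equality holds at $(b,g)=(1,1/t)$. Indeed, the left side of (3) at $X=-s$ is then $(1-p)\big(1+s-(1+p)/t\big)\ge0$, so $X(p)\ge-s$ for all $p$.

Finally, for $t\ge1$ we have $(1-s)/2\le1-t/2$ exactly when $t\le\phi$. Solving for $R_0$ gives the result. $\square$

This bound exceeds (2) for every $t>4/3$. At $t=2$ it is $0.7445\ldots$, compared with $1/\sqrt2$.

## 3. THE OBSTRUCTIONS CANNOT BE AVOIDED

We use the following standard fact [4]. For fixed $M\ge1$ and $\xi'>0$, there are $K,c>0$ such that, if $N\ge Kk$ and $n\ge Kk\log(N/k)$, an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries has $R(Mk)\le\xi'$ with probability at least $1-2e^{-cn}$. We write $P_T=1_T1_T^*/|T|$.

**Theorem 3.1.** *Let $\mathcal C$ be an ARIP condition and let $\xi,\varepsilon>0$. There are $K,c>0$ such that, for all $k\ge K$ and $N\ge Kk$, the following statements hold for some $n\le Kk\log(N/k)$.*

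*(i) If $\mathcal C$ admits a collision, then some $n\times N$ matrix satisfying $\mathcal C_\xi$ at sparsity $k$ is not injective on $\chi^N(k)$.*

*(ii) Suppose that $\mathcal C$ admits a hidden simplex. Consider a decoder that uses $\varepsilon$-accurate products, with unlimited computation and randomness. Suppose that, for every $n\times N$ matrix satisfying $\mathcal C_\xi$ at sparsity $k$ and every $x\in\chi^N(k)$, it achieves $\|\hat x-x\|\le\|x\|/2$ from $y=Ax$ with probability at least $1/2$. Then it needs at least $(N/k)^{ck}$ products in the worst case.*

*Proof.* Fix a matrix $\Phi$ with $O(k\log(N/k))$ rows and $R(Mk)\le\xi'$. Here $M\ge3+\max_it_i$ is a large integer and $\xi'<1$ is small. Both depend only on $\mathcal C,\xi,\varepsilon$.

(i) Take $b$ from (4), a set $W$ of size $2k$, and $A=\sqrt b\,\Phi(I-P_W)$. For $s$-sparse $v$, the vector $(I-P_W)v$ is $(s+2k)$-sparse, and its squared norm lies between $(1-s/2k)_+\|v\|^2$ and $\|v\|^2$. So $A$ satisfies $\mathcal C_\xi$ for small $\xi'$ and large $k$. Its null vector $1_W$ is a difference of two $k$-sparse vectors.

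(ii) Take $(b,g)$ from (5). For $|T|=k$, define
$$A^T=\begin{pmatrix}\sqrt b\,\Phi(I-P_T)\\ \sqrt{g/k}\ \mathbf 1^*\end{pmatrix},\qquad A^0=\begin{pmatrix}\sqrt b\,\Phi\\ \sqrt{g/k}\ \mathbf 1^*\end{pmatrix}.\tag{11}$$
The superscript $T$ is an index, and adjoints are written with $*$.

Let $v$ be supported on a set $S$ of size $t'k=\lceil t_ik\rceil$, with $|S\cap T|=pk$. Up to an error of $b\xi'\|v\|^2$, the value $\|A^Tv\|^2$ equals
$$b\|v\|^2+\frac gk\langle1_S,v\rangle^2-\frac bk\langle1_{S\cap T},v\rangle^2.$$
The last two terms define a form of rank at most two, whose nonzero eigenvalues are roots of (3) with $t=t'$. The whole form therefore lies between $\lambda(t';b,g)\|v\|^2$ and $(b+gt')\|v\|^2$. Hence every $A^T$ satisfies $\mathcal C_\xi$ for small $\xi'$ and large $k$.

The measurement $y=A^T1_T=(0,\sqrt{gk})$ does not depend on $T$. Fix the randomness of the decoder, and run it on $y$ with exact answers from $A^0$, for at most $Q$ queries. The resulting queries and output do not depend on $T$.

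Associate a vector $f$ with each nonzero query. For a product with $v$, let $f=v/\|v\|$. For an adjoint product with $w$, let $f=\Phi^*w'/\|w\|$, where $w'$ omits the last entry of $w$. Associate $f=\hat x/\|\hat x\|$ with a nonzero output. In each case, any $Mk$ entries of $f$ have squared norm at most $2$.

Let $\varepsilon'=\min\{1/2,\ \varepsilon/(2\sqrt b)\}$, and say that $f$ *detects* $T$ if $|\langle f,1_T\rangle|>\varepsilon'\sqrt k$. If no query detects $T$, then by (11) all the answers are $\varepsilon$-accurate for $A^T$. If the output does not detect $T$, then $\|\hat x-1_T\|>\sqrt k/2$. So, against an oracle that returns the answer of $A^0$ whenever this is allowed, the decoder fails on $A^T$ unless one of at most $Q+1$ fixed vectors detects $T$.

Require $M\ge8/\varepsilon'^2$. The set $E=\{j:|f_j|>\varepsilon'/(2\sqrt k)\}$ then has fewer than $Mk$ elements, and
$$|\langle f,1_T\rangle|\le\varepsilon'\sqrt k/2+\sqrt{2|T\cap E|}.$$
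Detection therefore requires $|T\cap E|\ge k/M$. For uniformly random $T$, this has probability at most $2^k(Mk/N)^{k/M}$. Averaging over the randomness of the decoder gives
$$\tfrac12\le(Q+1)\,2^k(Mk/N)^{k/M}.$$
This yields $Q\ge(N/k)^{ck}$ when $K$ is large. $\square$

**Remark 3.2.** The same examples defeat $\ell^1$-minimization. In (11), take $\Phi=I$ and replace $P_T$ by the projection onto $h=1_T-(k/N)\mathbf 1$. The projection changes by $\sqrt{k/N}$ in norm, so $\mathcal C_\xi$ still holds for large $k$ and $N/k$. Now $1_T$ and $(k/N)\mathbf 1$ have the same measurements and the same $\ell^1$ norm. Thus, if some relaxation of $\mathcal C$ guarantees $\ell^1$ recovery for all matrices, then $\mathcal C$ is unobstructed. In particular, Thm. 2.2 covers (1) and (2).

Theorem 3.1(ii) does not apply to decoders that read $A$ exactly. For these, the same construction gives a reduction from sparse PCA with a negative spike. The use of this problem for lower bounds in sparse regression comes from [8, 16].

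**Proposition 3.3.** *Suppose that $\mathcal C$ admits a hidden simplex, and fix $\xi,D>0$. There are $\beta\in(0,1)$ and $K\ge1$ with the following property. Suppose that a decoder, given any matrix satisfying $\mathcal C_\xi$ at sparsity $k$ and $y=Ax+\omega$ with $x\in\chi^N(k)$, achieves*
$$\|\hat x-x\|\le\|x\|/20+D\|\omega\|$$
*within a known time bound. Then one call to it, with $O(nN)$ further operations, distinguishes $n=\lceil Kk\log(N/k)\rceil$ samples of $\mathcal N(0,I)$ from $n$ samples of $\mathcal N(0,I-\beta P_T)$, where $T$ is an unknown $k$-set. The error probability tends to zero as $k\to\infty$ with $N\ge Kk$.*

*Proof.* Let $\beta=1-\alpha^2$ for a small $\alpha\in(0,1/10]$. Let $Z$ have the samples, divided by $\sqrt n$, as its rows. Then $Z=\Phi$ in the first case and $Z=\Phi(I-(1-\alpha)P_T)$ in the second, with $\Phi$ Gaussian. For large $K$, with probability tending to one, $\Phi$ has $R(Mk)\le\xi'$ for $M\ge3+\max_it_i$ and a small $\xi'\le1/10$.

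Give the decoder the matrix $\sqrt b\,Z$ with the extra row $\sqrt{g/k}\,\mathbf 1^*$, and the data $y=(0,\sqrt{gk})$. Let $v$ keep the $k$ largest entries of its output. Report a spike if the decoder halts in time and $\|Zv\|<\|v\|/2$.

In the first case this cannot happen, by the RIP of $\Phi$. In the second case, for small $\alpha$ and $\xi'$, the matrix satisfies $\mathcal C_\xi$ as in the proof of Thm. 3.1. Moreover, $y$ measures $x=1_T$ with noise of norm at most $2\alpha\sqrt{bk}$. For small $\alpha$ we get $\|\hat x-x\|\le\sqrt k/10$, and so $\|v-x\|\le\sqrt k/5$. Hence
$$\|Zv\|\le1.1\,(\alpha+1/5)\sqrt k<0.4\sqrt k\le\|v\|/2.\qquad\square$$

**Remark 3.4.** The hardness of this testing problem is a conjecture. The standard low-degree calculation supports it in our regime. For uniformly random $T$, the squared norm of the degree-$d$ part of the likelihood ratio is $\mathbb E\,F(\beta^2j^2/k^2)$ [3]. Here $j$ is the overlap of two independent supports, and $F(X)$ is the Taylor polynomial of $(1-X)^{-n/2}$ of order $\lfloor d/2\rfloor$.

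Let $k\le N^{1/3}$, so that overlap $j$ has probability at most $N^{-j/3}$. For $0<s\le1$ and $sX\le1/2$, we have $F(X)\le s^{-d/2}e^{nsX}$. Put $s_0=1/(24K)$. Use $s=1$ when $j\le s_0k$, and $s=s_0$ otherwise. For $d\le ck\log N$ with small $c$, this gives $F\le N^{j/6}$. The squared norm is then $1+o(1)$ as $N\to\infty$.

In the model of Def. 1.3, the exponential factor in Thm. 2.2 cannot be removed in general. This follows from the examples of [10, 12].

**Proposition 3.5.** *Let $t>4/3$, $R_0>\sqrt{1-1/t}$ and $\varepsilon>0$. Suppose that a decoder uses $\varepsilon$-accurate products and, for all matrices with $R(tk)\le R_0$ and all $x\in\chi^N(k)$, achieves $\|\hat x-x\|\le\|x\|/3$ from $y=Ax$ with probability at least $1/2$. Then it needs $2^{\Omega(k)}$ products in the worst case.*

*Proof.* Put $s=\sqrt{1-1/t}>1/2$, $N=\lceil k/(1-s)\rceil$ and $h=1_T-(k/N)\mathbf 1$, so that $\|h\|^2\ge k/2$. Let
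$$A=\sqrt{1+s}\,\big(I-hh^*/\|h\|^2\big).$$
The fraction of $\|h\|^2$ outside its $\lceil tk\rceil$ largest entries tends to $(1-s)/(1+s)$. Hence $R(tk)\to s$. The measurement $A1_T=\sqrt{1+s}\,(k/N)\mathbf 1$ does not depend on $T$.

Answer the queries with $\sqrt{1+s}\,I$, and put $\varepsilon'=\min\{1,\varepsilon\}/2$. An answer is $\varepsilon$-accurate unless its query $v$ has $|\langle h,v\rangle|>\varepsilon'\|h\|\|v\|$. A successful output makes $v=\hat x-(k/N)\mathbf 1$ satisfy the same inequality.

For fixed $v$ and uniformly random $T$, this inequality has probability at most $2(N+1)e^{-\varepsilon'^2k}$. To see this, apply Hoeffding's inequality to independent selections with probability $k/N$, and condition on $|T|=k$, an event of probability at least $1/(N+1)$. A union bound finishes the proof as in Thm. 3.1. $\square$

## 4. CLOSING THE GAP FOR GAUSSIAN MATRICES

We now optimize over all unobstructed conditions at once. In this section $A$ has independent $\mathcal N(0,1/n)$ entries, and $\Psi(a)=a-1-\log a$. The constant $2e$ comes from the identity $\Psi(1/e)=1/e$.

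**Theorem 4.1.** *(i) Let $\gamma>2e$, and let $t\ge3$ be an integer with $(\log t)/t<1/e-2/\gamma$. The condition*
$$L(k)\le1-\frac1e,\qquad L(2k)\le\frac45,\qquad U(tk)\le\frac te-1\tag{12}$$
*is unobstructed. There are $K,c>0$ such that, whenever $N\ge Kk$ and $n\ge\gamma k\log(N/k)$, it holds with strict inequalities with probability at least $1-6e^{-cn}$.*

*(ii) Suppose that $k\to\infty$, $N/k\to\infty$ and $n/(k\log(N/k))\to\gamma\in(0,2e)$. Then every fixed unobstructed condition holds at sparsity $k$ with probability tending to zero.*

*Proof of (i).* The bound on $L(2k)$ excludes a collision. The choice $p=1$ shows that $\lambda(1;b,g)\le\min\{b,g\}$. A hidden simplex would thus need $b,g\ge1/e$ and $b+gt\le t/e$, which is impossible.

The probability estimate is the usual union bound. Let $\tau\ge1$ be an integer, and let $0<\ell<1<u$ satisfy $\Psi(\ell),\Psi(u)>2\tau/\gamma$. Choose $\ell<\ell'<1<u'<u$ with the same property. For a fixed unit vector $v$, the Chernoff bound gives
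$$\mathrm{Prob}\big(\|Av\|^2\notin[\ell',u']\big)\le e^{-n\Psi(\ell')/2}+e^{-n\Psi(u')/2}.$$

Take an $\alpha$-net of the unit sphere on each support of size $\tau k$. Together these nets have at most $(3eN/(\alpha k))^{\tau k}$ points. The logarithm of this number is at most $(1+o(1))\tau n/\gamma$ as $N/k\to\infty$. So, with probability at least $1-2e^{-cn}$, all net points satisfy $\ell'\le\|Av\|^2\le u'$. For small fixed $\alpha$, approximation by the nets then gives $1-L(\tau k)>\ell$ and $1+U(\tau k)<u$.

Apply this with $\tau=1,2,t$, choosing the unused bound freely. The required inequalities are
$$\Psi(1/e)=\frac1e>\frac2\gamma,\qquad\Psi(1/5)>0.8>\frac4\gamma,\qquad\Psi(t/e)=\frac te-\log t>\frac{2t}\gamma.\qquad\square$$

*Proof of (ii).* We show that, for any fixed $\eta>0$, vectors satisfying (7) exist with probability tending to one. Lemma 2.4 then gives the claim. Since $\log N=o(n)$, we have $\max_j|b_j-1|\to0$ in probability. We may therefore use the partition with a single class.

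*Step 1: a sparse vector with short image.* Among the first $\lfloor N/2\rfloor$ columns, form $k$ disjoint blocks of size $m=\lfloor N/2k\rfloor$. Since $\gamma<2e$, eventually $m^k\ge e^{n/(2e)}$. Let $T$ range over the sets with one index in each block, and let $Y$ count those with $\|A1_T\|^2\le k/e$. For each $T$, this event has probability $e^{-n/(2e)+o(n)}$.

Suppose that $T$ and $T'$ share $qk$ indices. For $s\ge0$, the Chernoff bound shows that both are counted with probability at most
$$e^{sn/e}\big[(1+s(1+q))(1+s(1-q))\big]^{-n/2}.$$
Choose $s=(e-1)/(1+q)$, and put $r=(1-q)/(1+q)$. The bound becomes $\exp\big(-\tfrac n2[(2-q)/e+G(r)]\big)$, where
$$G(r)=\log(1+(e-1)r)-r-\frac{r(1-r)}{e(1+r)}.$$
We have $G(0)=G(1)=0$ and
$$G''(r)=\frac{4}{e(1+r)^3}-\Big(r+\frac1{e-1}\Big)^{-2}<0\qquad(r\ge0).$$
The last inequality follows by comparing the coefficients of $e(1+r)^3$ and $4(r+1/(e-1))^2$. Hence $G\ge0$ on $[0,1]$, and
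$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{o(n)}\sum_{j=0}^k\binom kjm^{-j}e^{nj/(2ek)}\le2^ke^{o(n)}=e^{o(n)}.$$

Thus $\mathrm{Prob}(Y>0)\ge e^{-o(n)}$. The quantity $\min_T\|A1_T\|/\sqrt k$ is an $n^{-1/2}$-Lipschitz function of the standardized entries of $A$. By Gaussian concentration, it is at most $e^{-1/2}+o(1)$ with probability tending to one.

Fix $g$ with $1/e<g<2/\gamma$. With probability tending to one, we have found a unit vector $x=1_T/\sqrt k$, depending only on the first half of the columns, such that $y=Ax$ satisfies $0<\|y\|^2\le g$.

*Step 2: the imitation.* Condition on the first half of the columns. For the remaining ones, the numbers $\theta_j=\langle a_j,y\rangle/\|y\|$ are independent $\mathcal N(0,1/n)$ variables, and
$$\mathrm{Prob}\big(\theta_j\ge\sqrt{g/k}\big)=(N/k)^{-\gamma g/2+o(1)}.$$
Fix an integer $M\ge4/\eta^2$. Since $\gamma g/2<1$, with probability tending to one at least $Mk$ of the $\theta_j$ reach this level. Let $W$ consist of the first $Mk$ such indices, and put
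$$z=\frac{\|y\|}{\sum_{j\in W}\theta_j}\,1_W.$$
The entries of $z$ are at most $1/(M\sqrt k)$. Hence $\|z\|_1\le\sqrt k=\|x\|_1$ and $\|z\|\le\eta/2$.

The vector $Az-y$ is orthogonal to $y$. Given the $\theta_j$, it is a centered Gaussian vector on $y^\perp$ with covariance $(\|z\|^2/n)I$. So $\|A(x-z)\|\le2\|z\|\le\eta$ with probability tending to one. This establishes (7). $\square$

**Remark 4.2.** For condition (12) with strict inequalities, there is also a randomized decoder with an explicit exponent. It combines the certificate of Fuchs [14] with random column selection, as in information set decoding [21].

Let $T=\operatorname{supp}x$, and let $w$ be the shortest vector with $\langle a_j,w\rangle=\operatorname{sign}x_j$ for $j\in T$. Then $\|w\|^2\le ek$. Since $1+U(tk)<t/e$, fewer than $tk$ columns have $|\langle a_j,w\rangle|\ge1$.

Keep each column independently with probability $1/t$. With probability at least $t^{-k}(1-1/t)^{(t-1)k}\ge(et)^{-k}$, all of $T$ is kept and all the other such columns are discarded. In that case $w$ certifies $x$ as the unique $\ell^1$ minimizer on the kept columns. Since $L(2k)<1$, a $k$-sparse solution can be recognized as $x$. The expected number of $\ell^1$ problems solved is therefore at most $(et)^k$.

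In the phase plane, Thms. 2.2 and 4.1 give the following. For every $\gamma>2e$, all sufficiently small $\delta$, and $0<\rho\le1/(\gamma\log(1/\delta))$, three ARIP constants guarantee recovery of every $k$-sparse signal, with probability tending to one as $n\to\infty$. The cost is $C^knN$ with $C$ independent of $\delta$. On the boundary curve, $C^k=\exp(O(n/\log(1/\delta)))$, while exhaustive search costs $\exp(\Theta(n))$. No fixed unobstructed condition improves the constant $2e$. In the model of Def. 1.3, every other condition, once slightly relaxed, either fails to determine the signal or requires $(N/k)^{\Omega(k)}$ products.
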